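# The Least-Squares Neural Network Method for Advection by Planar Periodic Flows: Lyapunov Horizon and Long-Time Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Choi, and Liu showed that the least-squares ReLU neural network (LSNN) method can approximate an advected jump with a depth that depends only on the dimension. Their analysis does not say how many neurons are needed when the flow keeps stretching the interface, or what the method computes when there are too few.

We study both questions for every smooth, incompressible, time-periodic planar flow. The depth $L\ge7$ is fixed, the number of neurons $n$ tends to infinity, weights are unrestricted, and integration is exact. First, we prove that networks resolve fluid with Lyapunov exponent $\lambda$, in the graph norm, up to a time between $(L-6)\log n/\lambda$ and $(L-1)\log n/\lambda$. After that time they retain only the mean $\bar g$ of the inflow data $g$ on each mixing component. Second, for pure advection on an infinite time interval and bounded data of bounded variation, we prove that $\log n$ times the minimal loss is asymptotically between $\mathcal E/(L-1)$ and $\mathcal E/(L-6)$, where $\mathcal E=\int\lambda|g-\bar g|^2$. On the time scale $L\log n$, minimizers fade linearly to $\bar g$, up to a squared error $O(1/L)$. If $\mathcal E>0$ and $L\ge9$, resolving a long time interval takes exponentially fewer parameters than with piecewise polynomials on any mesh of convex cells.

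## 1. Introduction

Let $D\subset\mathbb R^2$ be a bounded domain, $0<T\le\infty$, and $\Omega=D\times(0,T)$. We study the advection-reaction problem

$$
u_\beta+\gamma u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma_-=D\times\{0\},\qquad \beta=(b(x,t),1),\tag{1.1}
$$

where $u_\beta=\beta\cdot\nabla u$. The velocity $b$ is smooth, divergence free, tangent to $\partial D$, and periodic in $t$. Section 3 gives the precise assumptions.

The LSNN method [7] minimizes the $L^2$ residual $\mathcal L$ of (1.1) over the class $\mathcal M(L,n)$ of ReLU neural network (NN) functions with depth $L$ and $n$ neurons. Cai, Choi, and Liu [8] approximated a step function with interface $I$ to within $O(\sqrt{|I|\varepsilon})$ in the graph norm. They used a transition layer of width $\varepsilon$ and depth $\lceil\log_2(d+1)\rceil+1$, which is three for (1.1). They proposed to fix this depth and increase $n$, and argued that the method needs far fewer unknowns than mesh-based methods.

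Depth three is now known to represent every ReLU network [5], so representability does not tell us how deep a network should be. Cost has to decide this, and [8] gives no bound on $n$. Its test interfaces have size of order one, whereas periodic stirring can stretch an interface exponentially in time [2].

This paper has two aims. The first is to identify which functions $\mathcal M(L,n)$ can approximate over long times. Let $\Phi_t$ be the flow of $b$ and $\lambda(y)$ its Lyapunov exponent. The set $\{\lambda>0\}$ splits into mixing components. Let $\bar g$ be the mean of $g$ on each component, and let $\bar g=g$ where $\lambda=0$. Theorem 4.3 shows that, in Lagrangian variables, the nonlinear set $\mathcal M(L,n)$ is asymptotically enclosed between two explicit linear spaces. For $L\ge7$, networks can follow arbitrary data while $\lambda t<(L-6)\log n$. Once $\lambda t>(L-1)\log n$, they can follow only the means.

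The second aim is to determine what the method computes. Take $\gamma=f=0$, $T=\infty$, $L\ge7$, and $g$ bounded and of bounded variation. Theorem 4.4 gives, as $n\to\infty$,

$$
\frac{\mathcal E-o(1)}{(L-1)\log n}\le\inf_{v\in\mathcal M(L,n)}\mathcal L(v)\le\frac{\mathcal E+o(1)}{(L-6)\log n},\qquad \mathcal E=\int_D\lambda\,|g-\bar g|^2\,dy.\tag{1.2}
$$

If $g=\pm1$ bisects every component, then $\mathcal E/|D|$ is the Kolmogorov–Sinai entropy, by Pesin's formula [16]. The theorem also shows that near-minimizers $u_n$ satisfy

$$
u_n(\Phi_t(y),t)\approx\bar g(y)+\Big(1-\frac{\lambda(y)\,t}{(L-1)\log n}\Big)_+\big(g(y)-\bar g(y)\big),\tag{1.3}
$$

with squared $L^2(D)$ error $O(1/L)+o(1)$ for $t=O(L\log n)$. Thus the method starts to damp the jump well before the network loses the ability to resolve it. Theorem 4.5 treats $\gamma=1$ and $f=u$, the choice made in most tests of [8]. Corollary 4.6 compares the method with meshes.

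Laakmann and Petersen [14] used the compositional structure of transport solutions to obtain NN approximation rates. These concern a fixed time interval, with constants depending on $T$. Telgarsky [20] obtained depth separations by counting linear pieces. This was developed into lower bounds for iterates of interval maps in terms of periods, itineraries, and topological entropy [6, 9, 19]. Those are the closest earlier results we know. Here the dynamics is two-dimensional and need not be uniformly hyperbolic. The upper bound matches the lower bound up to five layers, and it controls the residual. Failures of residual minimization for advection have been observed numerically and attributed to optimization or sampling [1, 13]. The fading in (1.3) occurs at the global infimum of the exact functional.

The proofs use several known ideas. The lower bound is Hopf's argument, in the weak-limit form of Coudène [10]. The construction uses sawtooth functions [22], digit extraction [3], the box count behind Ruelle's entropy inequality [17], Carleman linearization, and the principle of on-line arithmetic [21]. The main work is to make each additional layer advance the flow by the full time $\log n/\lambda$ while the derivative along $\beta$ stays small.

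Section 2 collects approximation properties of ReLU NN functions. Section 3 formulates the method in Lagrangian variables. Section 4 proves the error estimates, and Section 5 works out an example.

## 2. ReLU NN functions

Let $\sigma(a)=\max\{0,a\}$. As in [8], $\mathcal M(L,n)$ consists of the functions computed by ReLU networks with $L-1$ hidden layers, $n$ hidden neurons in total, and an affine output. Weights are unrestricted.

A function has *level* $l$ if it is an affine combination of the inputs and of neurons in the first $l$ hidden layers. Since $a=\sigma(a)-\sigma(-a)$, values can be copied forward. We therefore let each neuron read all earlier layers. At fixed depth this changes the neuron count by a constant factor. In particular, a function of level $L-1$ with $o(n)$ neurons lies in $\mathcal M(L,n)$ for large $n$. A univariate continuous piecewise linear (CPWL) function with $m$ breakpoints has level one and needs $m$ neurons.

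**Proposition 2.1** (see [20]). *On any line, a function in $\mathcal M(L,n)$ has at most $(n+1)^{L-1}$ affine pieces.*

*Proof.* Each hidden layer divides each existing piece into at most $n+1$ pieces. ∎

For smooth functions, each layer can gain a full factor of the width in the Lipschitz norm.

**Lemma 2.2.** *Let $h$ be a polynomial of degree at most $p$ in $d$ variables, with coefficients bounded by one. For all integers $j\ge0$ and $N\ge1$ there is a function $v$ of level $j$, with at most $CN$ neurons, such that*
$$\|h-v\|_{W^{1,\infty}([0,1]^d)}\le CN^{-j},\qquad C=C(j,p,d).$$

*Proof.* We use induction on $j$, for all $p$ and $d$ at once. For $j=0$ take $v=0$.

The polynomials of degree at most $p$ are spanned by finitely many powers of affine maps $[0,1]^d\to[0,1]$. So for the inductive step it suffices to treat $h(t)=t^q$ on $[0,1]$.

Let $Ih$ be the piecewise linear interpolant at the nodes $l/N$. For $c\in\mathbb Z/3\mathbb Z$, let $\Lambda_c$ be the sum of the nodal hat functions with $l\equiv c$. The divided-difference form of the interpolation error gives

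$$
h-Ih=-N^{-2}\sum_{c}\Lambda_c\Lambda_{c+1}\;h\big[t-\Lambda_{c+1}/N,\ t+\Lambda_c/N,\ t\big].
$$

Indeed, on $[l/N,(l+1)/N]$ only the term $c\equiv l$ survives, and its first two arguments are the endpoints.

The sum is a polynomial in $(t,\Lambda_0,\Lambda_1,\Lambda_2)$ whose degree and coefficients are bounded independently of $N$. These four functions take values in $[0,1]$ and have Lipschitz constants at most $N$. They and $Ih$ have level one. Approximate the polynomial at level $j-1$ and compose. The error is at most $CN^{-2}\cdot N^{-(j-1)}\cdot N$. ∎

**Lemma 2.3.** *For $j\ge1$ and $0<\epsilon\le1$ there are $p$ and $C$ with the following property. For every $h\in C^p([0,1]^3)$ and $m\ge1$, some $v$ of level $j+1$ with at most $Cm$ neurons satisfies*
$$\|h-v\|_{W^{1,\infty}([0,1]^3)}\le Cm^{-j+\epsilon}\|h\|_{C^p}.$$

*Proof.* Assume $\|h\|_{C^p}=1$. Put $a=\epsilon/(4+3j)$ and $M=\lceil m^a\rceil$, and take $p\ge1+j/a$.

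On the grid of spacing $1/M$, multiply each tensor-product hat function by the Taylor polynomial of $h$ of degree $p-1$ at its node. The sum of these products is within $CM^{1-p}\le Cm^{-j}$ of $h$ in $W^{1,\infty}$.

Each of the $O(M^3)$ products is a polynomial, with bounded coefficients, in the three coordinates and three univariate hats. Apply Lemma 2.2 to each with $N=\lceil m/M^3\rceil$. The total additional error is at most $CM^3\cdot M\cdot(m/M^3)^{-j}\le Cm^{-j+\epsilon}$. ∎

Finally, let $q_n$ be an even CPWL function whose breakpoints are the multiples of $1/\lceil\log n\rceil$ in $[-1,1]$, and which equals $t^2$ at those points. Set

$$
\operatorname{mul}(a,c)=q_n\big(\tfrac{a+c}2\big)-q_n\big(\tfrac{a-c}2\big).\tag{2.1}
$$

This function has level one, and $\operatorname{mul}(0,c)=0$ for every real $c$. On $[-1,1]^2$, the difference $\operatorname{mul}(a,c)-ac$ is $O(\log^{-2}n)$ and has Lipschitz constant $O(1/\log n)$.

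## 3. The LSNN method

Let $S=(0,1)^2$. We assume throughout that $b\in C^\infty(\mathbb R^2\times\mathbb R;\mathbb R^2)$ is divergence free in $x$, is $1$-periodic in $t$, and vanishes for $x$ outside a compact subset of $S$. Its flow $\Phi_t$, started at time zero, preserves area. The domain $D\subset S$ is Lipschitz and satisfies $\Phi_t(D)=D$ for all $t$. The velocity need not vanish on $\partial D$. We write $\|\cdot\|$ for the norm of $L^2(D)$ and extend functions on $D$ by zero.

The least-squares functional and graph norm of [8] are

$$
\mathcal L(v)=\|v_\beta+\gamma v-f\|_{0,\Omega}^2+\|v(\cdot,0)-g\|^2,\qquad |\!|\!|v|\!|\!|_\beta^2=\|v\|_{0,\Omega}^2+\|v_\beta\|_{0,\Omega}^2 .
$$

The LSNN method minimizes $\mathcal L$ over $\mathcal M(L,n)$. The infimum need not be attained, so we work with near-minimizers.

The period map $F=\Phi_1$ may be regarded as a diffeomorphism of the torus. The Lyapunov exponent
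$$\lambda(y)=\lim_{t\to\infty}t^{-1}\log|D\Phi_t(y)|$$
exists almost everywhere, where $|\cdot|$ is the operator norm. It is nonnegative, bounded, and $F$-invariant. Write $y\sim y'$ if $|\Phi_t(y)-\Phi_t(y')|$ tends to zero exponentially. The equivalence classes are the stable sets.

**Proposition 3.1** (see [15, 16, 18]). *Up to a null set, $D\cap\{\lambda>0\}$ is the union of an at most countable family $\mathcal A$ of disjoint sets of positive area. Each $A\in\mathcal A$ has the following properties.*

1. *Some power of $F$ maps $A$ to itself and is Bernoulli on $A$. The exponent has a constant value $\lambda_A$ on $A$.*
2. *For almost every $y\in A$ and every $y'\sim y$, we have $|\Phi_t(y)-\Phi_t(y')|\le e^{-\lambda_At+o(t)}$.*
3. *Let $\varphi$ be measurable and let $Z\subset A$ have full measure. If $\varphi(y)=\varphi(y')$ for all $y\sim y'$ in $Z$, then $\varphi$ is constant almost everywhere on $A$.*

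*Proof.* Item 1 is Pesin's spectral decomposition [16]. It applies because the two exponents are $\pm\lambda$. Item 2 is part of the stable manifold theorem [18].

For item 3, Theorem B of [15] says that the measurable unions of stable sets form the Pinsker $\sigma$-algebra, modulo null sets. By item 1, $A$ is an atom of this algebra. After changing $A$ and $Z$ by null sets, we may assume that $A$ is a union of stable sets. The union of the stable sets through $Z\cap\{\varphi>c\}$ then differs from that set only within $A\setminus Z$. Hence every such level set has zero or full measure in $A$. ∎

The sets $A$ are the *mixing components* used to define $\bar g$.

From now on
$$T=\tau_0\log n,\qquad 0<\tau_0\le\infty,\qquad J=(0,\tau_0).$$
We assume that no $\lambda_A\tau_0$ is an integer. This excludes at most countably many finite values of $\tau_0$. Define the rescaled Lagrangian pull-back

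$$
(\mathcal R_nv)(y,\tau)=v\big(\Phi_{\tau\log n}(y),\ \tau\log n\big).
$$

Let $\mathbb L=L^2(J;L^2(D))$ and $\mathbb H=H^1(J;L^2(D))$. For $w=\mathcal R_nv$, preservation of area gives

$$
\|v\|_{0,\Omega}^2=\log n\,\|w\|_{\mathbb L}^2,\qquad \|v_\beta\|_{0,\Omega}^2=\frac{\|\partial_\tau w\|_{\mathbb L}^2}{\log n}.\tag{3.1}
$$

We say that $w$ *has horizon $k$* if, for every $A\in\mathcal A$, the function $w(\cdot,\tau)$ is constant on $A$ for almost every $\tau\in J$ with $\lambda_A\tau>k$. The functions in $\mathbb H$ with horizon $k$ form a closed linear subspace $X_k$.

## 4. Error estimates

We first show that a function with few oscillations retains only the means.

**Lemma 4.1.** *Let $k>0$, and let $v_n$ be measurable functions on $S\times(0,T)$. Suppose that $v_n$ has at most $Cn^k$ monotone pieces on almost every line parallel to the $x_1$- or $x_2$-axis. If a subsequence of $\mathcal R_nv_n$ converges weakly to $w$ in $L^2(D\times J')$ for every bounded interval $J'\subset J$, then $w$ has horizon $k$.*

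*Proof.* Fix $A\in\mathcal A$ and $k/\lambda_A<\tau_1<\tau_2<\tau_0$. We work on $D\times(\tau_1,\tau_2)$.

Truncating $v_n$ at $\pm K$ changes $\mathcal R_nv_n$ by $O(1/K)$ in $L^1$, uniformly along the subsequence. It therefore changes weak limits by $O(1/K)$ in $L^1$. Truncation preserves monotonicity, and the desired property is closed in $L^1$. So we may assume that $v_n$ is uniformly bounded.

Choose $a\in(k,\lambda_A\tau_1)$. Extend $v_n$ by zero outside $S$ and mollify in $x$ at scale $n^{-a}$, obtaining $\tilde v_n$. The variation of $v_n$ on the coordinate lines is $O(n^k)$. Hence $\|\tilde v_n(\cdot,t)-v_n(\cdot,t)\|_{L^1}=O(n^{k-a})$, and $w_n=\mathcal R_n\tilde v_n$ still converges weakly to $w$.

The spatial Lipschitz constant of $\tilde v_n$ is $O(n^a)$. By Proposition 3.1(2), for almost every $y\in A$, all $y'\sim y$, and all $\tau\in(\tau_1,\tau_2)$,

$$
|w_n(y,\tau)-w_n(y',\tau)|\le n^{a-\lambda_A\tau+o(1)}\to0 .
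$$

By Mazur's lemma, suitable convex combinations of tails of $(w_n)$ converge to $w$ almost everywhere. For almost every $\tau$, Proposition 3.1(3) therefore applies to $w(\cdot,\tau)$. ∎

The next lemma is the main construction. It transports data to a short time slab far from the inflow boundary.

**Lemma 4.2.** *Let $k\ge1$ be an integer. Let $\mu>0$ and $\tau_1\ge0$ satisfy $\mu\tau_1<k$ and $|\{\lambda=\mu\}|=0$. There is $\alpha_0>0$ with the following property.*

*Fix $\alpha\in(0,\alpha_0)$, integers $s=s_n$ with $s/\log n\to\alpha$, an integer $i\in[0,\tau_1/\alpha]$, and $\delta>0$. Let $G:S\to[-1,1]$ be measurable and vanish where $\lambda>\mu$. Then for large $n$ there is a function $U$ of level $k+4$, with $o(n)$ neurons, such that uniformly on the slab $x\in S$, $|t-is|\le s$,*

$$
|U|\le1,\qquad \|U(\Phi_t(\cdot),t)-G\|\le\delta,\qquad |U_\beta|=o(1/\log n).\tag{4.1}
$$

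*Proof.* Constants may depend on everything except $n$. Let $\eta\in(0,1/4)$ be a small constant, fixed at the end.

*Step 1: parameters.* Choose $\epsilon\in(0,1/6)$ with $\mu\tau_1\le(1-6\epsilon)k$. Put

$$
r=1/\lceil n^\epsilon\rceil,\qquad N=2^{\lfloor(1-2\epsilon)\log_2n\rfloor},\qquad \Theta=F^{-s},\qquad\Psi(x,t)=\Phi_{t-is}^{-1}(x).
$$

By periodicity, $\Psi(\Phi_t(y),t)=F^{is}(y)$. Thus $\Psi$ is constant along streamlines.

Take $p$ so large that $\epsilon(p-1)>k$ and Lemma 2.3 holds with $\epsilon/3$ for $j=1,\dots,k$. By Gronwall's inequality, the $C^p$ norm of $\Psi$, with the slab rescaled to the unit cube, is at most $C_pe^{C_ps}$. The same bound holds for $\Theta$. Choose $\alpha_0$ so that, for large $n$, this bound is at most $n^{\epsilon/3}$ and $e^{\mu s}\le n^\epsilon$.

Lemma 2.3 with $m=n/\log n$ gives maps $Y_j$ of level $j+1$, with $o(n)$ neurons, within $n^{-j+\epsilon}$ of $\Psi$ in $W^{1,\infty}$ on the slab. Hence

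$$
N^j\|Y_j-\Psi\|_{W^{1,\infty}}\le n^{-\epsilon},\qquad j=1,\dots,k.\tag{4.2}
$$

*Step 2: words.* Divide $S$ into open squares of side $r$, called boxes. For a box $Q$ with center $x_Q$, let $P_Q$ be the Taylor polynomial of $\Theta$ of degree $p-1$ at $x_Q$. For large $n$, the matrix $D\Theta$ varies by at most one on $Q$, and

$$
|P_Q-\Theta|\le n^{-k}\quad\text{on }Q.\tag{4.3}
$$

Call $Q$ *good* if $|D\Theta|\le e^{\mu s}$ on $Q$. The smaller singular value of $D\Theta(x_Q)$ is at most one. So the image of a good box lies within $O(r)$ of a segment of length $O(re^{\mu s})$, and it meets $O(e^{\mu s})$ boxes.

Put $i_j=\lfloor ji/k\rfloor$ for $0\le j\le k$. A *word of stage $j$* is a sequence $\omega=(Q_0,\dots,Q_q)$ of good boxes, where $q=i_j-i_{j-1}$ and $\Theta(Q_l)$ meets $Q_{l+1}$ for $l<q$. Since $q\le i/k+1$, the number of words of each stage is at most

$$
Cr^{-2}e^{\mu sq}\le n^{1-3\epsilon+o(1)}.\tag{4.4}
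$$

Set $P_{\omega,0}=\mathrm{id}$, $P_{\omega,l}=P_{Q_{l-1}}\circ\dots\circ P_{Q_0}$, and $P_\omega=P_{\omega,q}$. Choose an integer $\nu$ with $2(i+1)(1-2\eta)^{2\nu}<1$, and define

$$
\pi_\omega(x)=1-\sum_{l=0}^q\sum_{c=1}^2\Big(\frac{2\,(P_{\omega,l}(x)-x_{Q_l})_c}{r}\Big)^{2\nu}.
$$

If $\pi_\omega(x)>0$, then $P_{\omega,l}(x)\in Q_l$ for every $l$. This determines $Q_0,Q_1,\dots$ successively. Thus at most one word of a given stage has $\pi_\omega(x)>0$. Conversely, $\pi_\omega(x)>0$ if each $P_{\omega,l}(x)$ lies in $Q_l$ at distance at least $\eta r$ from its boundary. The degrees of all $P_\omega$ and $\pi_\omega$ are bounded by a constant $\Delta$.

*Step 3: a Lipschitz function $V$.* For $y\in\mathbb R^2$, put $[y]_0=0$ and $[y]_j=N^{-j}\lfloor N^jy\rfloor$ for $j\ge1$, componentwise. Starting from $R_0=\mathrm{id}$, do the following for $j=1,\dots,k$:

> Find the word $\omega$ of stage $j$ with $\pi_\omega(R_{j-1}([y]_j))>0$, and set $R_j=P_\omega\circ R_{j-1}$.

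If some stage finds no word, set $H(y)=0$. Otherwise set $H(y)=G_\omega$, where $\omega$ is the last word found and $G_\omega$ is the mean of $G$ over its last box. Stage $j$ uses only the first $j$ digits of $y$ in base $N$.

Let $\rho:\mathbb R\to[0,1]$ equal one outside $[0,N]$ and within distance $\eta$ of $\mathbb Z$. Let it vanish at the points of $[0,N]$ at distance at least $2\eta$ from $\mathbb Z$, and be linear in between. Define

$$
B(y)=\sigma\Big(1-\sum_{j=1}^k\sum_{c=1}^2\rho\big(N^j(y-[y]_{j-1})_c\big)\Big),\qquad V=BH.\tag{4.5}
$$

For $j\ge2$, the summand depends only on $\operatorname{dist}(N^jy_c,\mathbb Z)$. Hence $B$ has Lipschitz constant $O(N^k)$. It vanishes outside $S$ and on the grid lines of spacing $N^{-k}$. The function $H$ is constant on each cell of that grid, and $|H|\le1$. Therefore

$$
|V|\le1,\qquad\operatorname{Lip}V=O(N^k).\tag{4.6}
$$

*Step 4: accuracy of $V$.* A $2\times2$ matrix of determinant one has the same norm as its inverse. Since $F$ preserves area and $\lambda$, it follows that $s^{-1}\log|D\Theta|\to\lambda$ in measure. Hence, outside a set of area $o(1)$, a point lies in a good box exactly when its exponent is less than $\mu$.

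Write $y_l=\Theta^l(y)$. Outside a subset of $S$ of area $8(k+i+1)\eta+o(1)$, the following all hold:

- $B(y)=1$;
- each $y_l$, $0\le l\le i$, lies in a box $Q^l$ at distance at least $2\eta r$ from its boundary;
- either $\lambda(y)<\mu$ and all $Q^l$ are good, or $\lambda(y)>\mu$ and $Q^0$ is not good.

Fix such a point $y$. If $\lambda(y)>\mu$, then stage one finds no word, because $[y]_1\in Q^0$. Thus $V(y)=0=G(y_i)$.

Suppose $\lambda(y)<\mu$. For fixed $j$, put
$$e_l=|P_{Q^{l-1}}\circ\dots\circ P_{Q^0}([y]_j)-y_l|.$$
Then $e_0\le2N^{-j}$. As long as $e_l\le\eta r$, both points lie in $Q^l$, and (4.3) gives $e_{l+1}\le e^{\mu s}e_l+n^{-k}$. By induction, for $l\le i_j$,

$$
e_l\le Ce^{\mu si_j}N^{-j}\le n^{-4\epsilon j+o(1)}=o(r).
$$

Induction on $j$ and Step 2 now show that stage $j$ finds the word $(Q^{i_{j-1}},\dots,Q^{i_j})$. So $V(y)$ is the mean of $G$ over $Q^i$. The box means converge to $G$ in $L^2$, and $\Theta$ preserves area. Consequently

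$$
\|V\circ F^{is}-G\|^2\le32(k+i+1)\eta+o(1).\tag{4.7}
$$

We set $U=V\circ Y_k$ on the slab. The next two steps compute this function exactly.

*Step 5: computing the digits.* Let $\operatorname{st}$ be a CPWL function with $O(N)$ breakpoints that equals $\lfloor a\rfloor$ whenever $a\in[0,N]$ and $\operatorname{dist}(a,\mathbb Z)\ge\eta/2$. Each binary digit of $\lfloor a\rfloor$ agrees on this set with a CPWL function having the same breakpoints. Define, componentwise,

$$
z_0=0,\qquad z_j=z_{j-1}+N^{-j}\operatorname{st}\big(N^j(Y_j-z_{j-1})\big).
$$

Then $z_j$ and the associated bits have level $j+2$.

Put $y=Y_k(x,t)$. Let $\hat B$ be the expression for $B(y)$ in (4.5), with $z_{j-1}$ in place of $[y]_{j-1}$. It has level $k+3$. We claim that $\hat B=B(y)$, and that if $B(y)>0$, then $z_j=[y]_j$ for all $j$, with correct bits.

Suppose $z_{j-1}=[y]_{j-1}$. Then the terms with index $j$ in the two sums agree. If either of these terms equals one, both $\hat B$ and $B(y)$ vanish, since all terms are nonnegative. Otherwise, both components of $N^j(y-z_{j-1})$ lie in $[0,N]$ at distance more than $\eta$ from $\mathbb Z$. By (4.2), $N^j|Y_j-y|\le\eta/2$. Hence $z_j=[y]_j$, with correct bits. The claim follows by induction.

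*Step 6: one layer for each stage.* Assume for now that $B(y)>0$. Let $\mathbb P_m$ denote the polynomials in two variables of degree at most $m$. Represent $R_j$ by the matrix, in monomial bases, of

$$
K_j:\mathbb P_{\Delta^{k-j}}\to\mathbb P_{\Delta^k},\qquad K_j\varphi=\varphi\circ R_j .
$$

Put $K_j=0$ once a stage has found no word. These matrices have bounded size. With sums over the words of stage $j$ and stage $k$, respectively,

$$
K_j\varphi=\sum_\omega\mathbf 1_{\{\xi_{j,\omega}>0\}}K_{j-1}(\varphi\circ P_\omega),\qquad U=\sum_\omega\mathbf 1_{\{\xi_{k,\omega}>0\}}G_\omega\hat B,\tag{4.8}
$$

where $\xi_{j,\omega}=(K_{j-1}\pi_\omega)([y]_j)$.

For $0\le j<k$, let $Z_j$ list all products of one entry of $K_j$ with at most $\Delta^k$ bits of $[y]_{j+1}$. The empty product of bits is included. There are $O(\log n)$ bits, so $Z_j$ has $n^{o(1)}$ components.

The matrix $K_0$ is constant, and a product of bits $\zeta$ equals $\sigma(1-\sum(1-\zeta))$. Thus $Z_0$ has level four. The coordinates of $[y]_j$ are linear in its bits. Hence $\xi_{j,\omega}$ and the entries of $\varphi\mapsto K_{j-1}(\varphi\circ P_\omega)$ are fixed linear functions of $Z_{j-1}$.

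By (4.8), each component of $Z_j$ is a sum over words of terms
$$a\,\mathbf 1_{\{\xi>0\}}\prod_{\zeta\in I}\zeta,$$
where $a$ and $\xi$ are linear in $Z_{j-1}$ and $I$ is a set of bits. For fixed $n$, the number $\xi$ takes finitely many values and $a$ is bounded. Choose $\vartheta>0$ below all positive values of $\xi$, and $M>\max|\xi|$. Then
$$\xi'=\xi-\vartheta-M\sum_{\zeta\in I}(1-\zeta)$$
is positive when $\xi>0$ and all the bits equal one, and is negative otherwise. For sufficiently large $M'$,

$$
a\,\mathbf 1_{\{\xi>0\}}\prod_{\zeta\in I}\zeta=\sigma(a+M'\xi')-\sigma(M'\xi').\tag{4.9}
$$

The bits of $[y]_{j+1}$ have level $j+3$. By induction, $Z_j$ therefore has level $j+4$.

Apply (4.9) once more with $a=G_\omega\hat B$, $\xi=\xi_{k,\omega}$, and $I=\emptyset$. This computes $U$ at level $k+4$. If $B(y)=0$, each of these last differences is zero whatever the value of $\xi'$. So the same network computes $U$ on the whole slab. By (4.4), it has $o(n)+O(N)+n^{1-3\epsilon+o(1)}=o(n)$ neurons.

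*Step 7: conclusion.* Along a streamline, $\Psi$ is constant. Since $b$ is bounded, (4.2) and (4.6) give

$$
\big|U(\Phi_t(y),t)-V(F^{is}y)\big|+\Big|\frac{d}{dt}U(\Phi_t(y),t)\Big|\le Cn^{-\epsilon}.
$$

Together with (4.7), this proves (4.1) when $\eta$ is small enough. ∎

**Theorem 4.3.** *Let $L$ be fixed, and assume the setting of Section 3.*

(a) *If $L\ge2$ and $v_n\in\mathcal M(L,n)$, then every weak limit point of $\mathcal R_nv_n$, in the sense of Lemma 4.1, has horizon $L-1$.*

(b) *If $L\ge7$ and $w\in X_{L-6}$, there are $v_n\in\mathcal M(L,n)$ with $\mathcal R_nv_n\to w$ strongly in $\mathbb H$. If $w(\cdot,0)$ is bounded and of bounded variation, they can be chosen so that also*
$$\|v_n(\cdot,0)-w(\cdot,0)\|^2=o(1/\log n).$$

*Proof.* Part (a) follows from Proposition 2.1 and Lemma 4.1.

For (b), put $k=L-6$. Call $w\in\mathbb H$ *attainable* if, for every $\delta>0$, there are functions $v_n$ of level $k+5$, with $o(n)$ neurons, such that $\limsup\|\mathcal R_nv_n-w\|_{\mathbb H}\le\delta$. The attainable functions form a closed linear subspace. Each has distance $o(1)$ from $\mathcal R_n\mathcal M(L,n)$.

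The space $X_k$ is the orthogonal sum of its parts on $\{\lambda=0\}$ and on the sets $A$. The part on $A$ splits into spatially constant functions and mean-zero functions that vanish for $\tau>k/\lambda_A$. Recall that $k/\lambda_A\ne\tau_0$. By density, it suffices to attain products $\theta(\tau)G(y)$, with $\theta\in C_c^\infty([0,\infty))$ and $|G|\le1$, of two kinds:

1. $G$ is supported in $\{\lambda=0\}$; or $G$ is supported in $A$ and $\operatorname{supp}\theta\subset[0,k/\lambda_A)$.
2. $G=\mathbf 1_A$.

For the first kind, let $\tau_1=\max\operatorname{supp}\theta$, and take $\mu$ slightly above the exponent on the support of $G$. For small $\alpha$, Lemma 4.2 gives functions $U_i$ satisfying (4.1) for all $i\ge0$ with $\theta(i\alpha)\ne0$.

For the second kind, take $s$ to be a multiple of the period of $A$. Apply Lemma 4.2 with $i=\tau_1=0$ and $\mu>\|\lambda\|_\infty$ to obtain $U_0$. Since $F^{s}$ preserves $A$, the translates $U_i(x,t)=U_0(x,t-is)$ satisfy (4.1) for all $i$.

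In both cases, let $\phi(a)=(1-|a|)_+$ and set

$$
v_n=\sum_{i\ge0}\theta(i\alpha)\operatorname{mul}\big(\phi(t/s-i),U_i\big).\tag{4.10}
$$

This function has level $k+5$, and the number of nonzero terms does not depend on $n$. Each term vanishes outside its slab. On the slab, (4.1) gives $\partial_\tau\mathcal R_nU_i\to0$ uniformly. Let $I_\alpha\theta$ be the piecewise linear interpolant of $\theta$ with spacing $\alpha$. The properties of (2.1) give

$$
\limsup_{n\to\infty}\|\mathcal R_nv_n-(I_\alpha\theta)G\|_{\mathbb H}\le C(\theta,\alpha)\,\delta .
$$

Let $\delta\to0$ and then $\alpha\to0$. This proves the first assertion of (b).

If $w(\cdot,0)=0$, we can use products with $\theta(0)=0$. Then (4.10) vanishes exactly at $t=0$. It remains to supply the initial value $g_0=w(\cdot,0)$. By scaling, assume $|g_0|\le1/2$.

Let $g_n$ be the mollification of $g_0$ at scale $\log^{-2}n$. Then $\|g_n-g_0\|^2=O(\log^{-2}n)$, and every fixed $C^p$ norm of $g_n$ is $n^{o(1)}$. Let $s=\lceil\alpha\log n\rceil$, with $\alpha$ small. Lemma 2.3, with $j=1$, $\epsilon=1/4$, and $m=n/\log n$, gives a function $U$ of level two within $n^{-1/3}$ of $g_n\circ\Phi_t^{-1}$ in $W^{1,\infty}(S\times(0,s))$. Then $v_n^0=\operatorname{mul}(\phi(t/s),U)$ satisfies

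$$
\mathcal R_nv^0_n\to\phi(\tau/\alpha)g_0\ \text{ in }\mathbb H,\qquad\|v^0_n(\cdot,0)-g_0\|^2=O(\log^{-2}n).
$$

If $\alpha\|\lambda\|_\infty<k$, the function $w-\phi(\tau/\alpha)g_0$ lies in $X_k$ and vanishes at $\tau=0$. Adding $v_n^0$ to its approximations finishes the proof. ∎

We now apply Theorem 4.3 to the method. For $k>0$, let $D_k$ be the union of the components with $\lambda_A\tau_0>k$. Define

$$
E_k=\frac1k\int_{D_k}\lambda|g-\bar g|^2\,dy,\qquad W_k(\cdot,\tau)=g-\mathbf 1_{D_k}\min\Big\{1,\frac{\lambda\tau}k\Big\}(g-\bar g).
$$

Then $W_k$ has horizon $k$, $W_k(\cdot,0)=g$, and $\|\partial_\tau W_k\|_{\mathbb L}^2=E_k$.

**Theorem 4.4.** *In the setting of Section 3, let $\gamma=f=0$, let $L\ge7$ be fixed, and let $g$ be bounded and of bounded variation. Then*

$$
E_{L-1}-o(1)\le\log n\inf_{v\in\mathcal M(L,n)}\mathcal L(v)\le E_{L-6}+o(1).\tag{4.11}
$$

*If $u_n\in\mathcal M(L,n)$ attains the infimum up to $o(1/\log n)$, then for every finite $\tau_1\le\tau_0$,*

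$$
\limsup_{n\to\infty}\ \sup_{0\le\tau\le\tau_1}\|(\mathcal R_nu_n-W_{L-1})(\cdot,\tau)\|^2\le\tau_1\,(E_{L-6}-E_{L-1}).\tag{4.12}
$$

*Proof.* By (3.1),

$$
\log n\,\mathcal L(v)=\|\partial_\tau\mathcal R_nv\|_{\mathbb L}^2+\log n\,\|v(\cdot,0)-g\|^2 .
$$

If $\tau_0<\infty$, apply Theorem 4.3(b) to $W_{L-6}$. If $\tau_0=\infty$, apply it to $(1-\tau/R)_+W_{L-6}$, whose derivative has norm at most $E_{L-6}^{1/2}+O(R^{-1/2})$, and let $R\to\infty$. This proves the upper bound.

Put $\ell=L-1$. Let $v_n\in\mathcal M(L,n)$ be any sequence with $\log n\,\mathcal L(v_n)$ bounded, and let $w_n=\mathcal R_nv_n$. Then $w_n(\cdot,0)\to g$, and $\partial_\tau w_n$ is bounded in $\mathbb L$. Every subsequence therefore has a further subsequence along which $w_n\rightharpoonup w$ in $H^1$ on bounded intervals and $\partial_\tau w_n\rightharpoonup\partial_\tau w$ in $\mathbb L$.

We have $w(\cdot,0)=g$. By Theorem 4.3(a) and continuity in $\tau$, the function $w(\cdot,\ell/\lambda_A)$ is constant on each $A\subset D_\ell$. Since $g-\bar g$ has mean zero on $A$,

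$$
(\partial_\tau w,\partial_\tau W_\ell)_{\mathbb L}=\sum_{A\subset D_\ell}\frac{\lambda_A}\ell\int_A(g-\bar g)\big(g-w(\cdot,\ell/\lambda_A)\big)\,dy=E_\ell .
$$

This value does not depend on the subsequence. Expanding the square gives

$$
\|\partial_\tau(w_n-W_\ell)\|_{\mathbb L}^2\le\log n\,\mathcal L(v_n)-E_\ell+o(1).\tag{4.13}
$$

The left side is nonnegative, which proves the lower bound. For $v_n=u_n$, the right side is at most $E_{L-6}-E_\ell+o(1)$. Integration in $\tau$ and the Cauchy–Schwarz inequality give (4.12). ∎

For $\tau_0=\infty$ we have $E_k=\mathcal E/k$, so (4.11) is (1.2). The right side of (4.12) becomes $5\tau_1\mathcal E/((L-1)(L-6))$. This is $O(1/L)$ for $\tau_1=O(L)$, which is the precise meaning of (1.3).

Next we consider a reaction term. For $\tau_0<\infty$, put

$$
\tilde E_k=\int_{D_k}\Big(\tau_0-\frac k\lambda\Big)|g-\bar g|^2\,dy .
$$

**Theorem 4.5.** *In the setting of Section 3, let $\tau_0<\infty$, let $L\ge7$ be fixed, and let $g\in L^2(D)$. Take $\gamma=1$ and $f=u$, where $u(\cdot,t)=g\circ\Phi_t^{-1}$. If $u_n\in\mathcal M(L,n)$ attains the infimum of $\mathcal L$ up to $o(\log n)$, then*

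$$
\tilde E_{L-1}-o(1)\le\frac{\|u-u_n\|_{0,\Omega}^2}{\log n}\le\frac{|\!|\!|u-u_n|\!|\!|_\beta^2}{\log n}\le\tilde E_{L-6}+o(1).\tag{4.14}
$$

*The first inequality holds for every $L\ge2$ and every sequence in $\mathcal M(L,n)$.*

*Proof.* For $e=v-u$, integration of $2ee_\beta$ along streamlines gives
$$\mathcal L(v)=|\!|\!|e|\!|\!|_\beta^2+\|e(\cdot,T)\|^2 .$$
If $\mathcal R_nv_n\to w$ in $\mathbb H$, then (3.1) gives $\mathcal L(v_n)/\log n\to\|w-g\|_{\mathbb L}^2$. Apply Theorem 4.3(b) to $w=\bar g+\chi(\lambda\tau)(g-\bar g)$, with Lipschitz cutoffs $\chi\ge0$ increasing to $\mathbf 1_{[0,L-6)}$. This proves the last inequality.

Every $w$ with horizon $L-1$ satisfies $\|w-g\|_{\mathbb L}^2\ge\tilde E_{L-1}$, because the mean is the best constant approximation on each component. The first inequality now follows from Theorem 4.3(a) and weak lower semicontinuity. ∎

Let $\mathcal P(n)$ consist of the functions $v$ with $v_\beta\in L^2(\Omega)$ that are piecewise polynomial on some partition of $S\times(0,T)$ into convex cells $K$, with degrees satisfying $\sum_K(p_K+1)\le n$. The cells and degrees may be adapted to the solution, and no shape regularity is required.

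**Corollary 4.6.** *The lower bounds in (4.11) and (4.14) hold for $\mathcal P(n)$ in place of $\mathcal M(L,n)$, with $L-1$ replaced by $1$.*

*Proof.* A line meets each cell in an interval, so a function in $\mathcal P(n)$ has $O(n)$ monotone pieces on it. Lemma 4.1 applies with $k=1$. The proofs of the two lower bounds use no other property of the class. ∎

**Remark 4.7.** Let $\lambda_g$ be the supremum of $\lambda_A$ over the components on which $g$ is not constant. Suppose that there is such a component, that is, $\mathcal E>0$. Then $E_k$ and $\tilde E_k$ vanish exactly when $\lambda_g\tau_0\le k$. Since $n=e^{T/\tau_0}$, vanishing relative error on $(0,T)$ has the following cost, up to factors $e^{o(T)}$.

| Approximating class | Necessary $n$ | Sufficient $n$ |
|---|---|---|
| $\mathcal P(n)$ | $e^{\lambda_gT}$ | not addressed |
| $\mathcal M(3,n)$, the depth used in [8] | $e^{\lambda_gT/2}$ | not addressed |
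| $\mathcal M(L,n)$, $L\ge7$ | $e^{\lambda_gT/(L-1)}$ | $e^{\lambda_gT/(L-6)}$ |

A network in $\mathcal M(L,n)$ has $O(n^2)$ parameters. For $L\ge9$ it therefore needs exponentially fewer parameters than a function in $\mathcal P(n)$ needs polynomial coefficients. Also, six additional layers always reduce the required number of neurons by an exponential factor.

**Remark 4.8.** The bounds leave a gap of five layers, so the constant in (1.2) and the profile (1.3) become exact only as $L\to\infty$, after $n\to\infty$. We do not determine the exact horizon at a fixed depth. The $o(1)$ terms are not uniform in $L$ or $b$. Quadrature, the discrete differential operator of [8], and training are not analyzed.

## 5. An example

We report no computations. Instead, we give a flow for which the quantities above can be identified.

Katok [12] constructed a smooth area-preserving Bernoulli diffeomorphism of a disk, with nonzero exponents, that agrees with the identity to infinite order on the boundary. Place the disk $A$ inside $S$ and extend the map by the identity. The extension is smoothly isotopic to the identity through compactly supported area-preserving maps, by the theorems of Smale and Moser; see also [11]. After reparametrizing time, it is the period map of a velocity as in Section 3, with $D=S$.

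Let $g=\pm1$ on the two sides of a line through the center of $A$. This is a constant jump with a straight inflow interface. There is one mixing component, and $\bar g=0$ on it. Hence $\mathcal E=\lambda_A|A|$ equals the Kolmogorov–Sinai entropy $h$ of the period map. For $\gamma=f=0$ and $L\ge7$, Theorem 4.4 gives two regimes.

- If $\lambda_A\tau_0<L-6$, then $\sup_{t\le T}\|(u-u_n)(\cdot,t)\|\to0$.
- If $\lambda_A\tau_0>L-1$, the minimal loss lies between $(h-o(1))/((L-1)\log n)$ and $(h+o(1))/((L-6)\log n)$. On the fluid that starts in $A$, the computed solution is $\big(1-\lambda_At/((L-1)\log n)\big)_+u$, up to the error in (4.12).

In the second regime the loss tends to zero, although for finite $\tau_0$ the relative $L^2$ error does not, by the first inequality in (4.14). Positive exponents do not require strong stirring: Berger and Turaev [4] showed that area-preserving disk maps with positive entropy exist arbitrarily close to the identity in $C^\infty$.
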